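# Local Maxima of the Degree-Three Frame Score: Exact Landscape and a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The change-point statistic of Zhang and Chen (2026) maximizes the sum of squared cubic contractions of a real symmetric tensor over orthonormal frames. Its theory assumes a global maximizer, but it is computed by local ascent. We ask what a local maximizer recovers. Let the tensor lie within injective distance $\varepsilon$ of an orthogonally decomposable tensor of rank $m$, let the frame have $r$ columns, and let the dimension exceed $r+m$. We prove that every second-order critical frame satisfies
$$
\sum_j c_j^4\rho_j^2\le C\,r\,\varepsilon^2\sum_j c_j^2 ,
$$
where $c_j$ is the contraction along column $j$, $\rho_j$ is the sine of its angle to the nearest component, and $C$ is universal. Nothing is assumed about the weights or the initialization. For an exact jump with $m\le r$, every local maximum is therefore global, and gradient flow reaches one from almost every start. Under noise, a score much larger than $r\varepsilon$ certifies the directions in weighted mean square. This threshold is sharp: finite projective planes give strict local maxima with score of order $r\varepsilon$ whose columns are nearly orthogonal to every component. A second construction shows that the dimension condition cannot be dropped.

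## 1 Introduction

A change in third-order structure has both a size and a set of directions. Zhang and Chen (2026) encode the degree-three Legendre projection of a density on $[-1,1]^d$ as a symmetric tensor in dimension $p=d+1$. They scan a CUSUM tensor $T$ through the frame score
$$
S_r(T)=\max_{U^\top U=I_r}\Big\{\sum_{j=1}^r T[u_j,u_j,u_j]^2\Big\}^{1/2}.
$$
For an orthogonally decomposable (odeco) jump of rank at most $r$, the score equals the Frobenius norm. The maximizing frame supplies the directions used in their refinement step.

Outside the coordinate-diagonal case, they optimize all columns together by a local method, and they note that it has no global guarantee. No guarantee is given even for the population CUSUM. This raises two questions. Can the frame objective of an exact odeco jump have a false local maximum? If it cannot, how much noise creates one?

The difficulty comes from signs. For even powers with positive weights, the cross terms of the Hessian are favorable, and it suffices to rotate one column toward its best component. For real cubes, these terms can be negative, and they can stabilize a false frame (Proposition 4.2). We use one unused direction to control them. We then average over all rotations toward each component. The result forces the frame to be nearly nonnegative in the component basis, and a nearly nonnegative orthonormal frame is close to a set of coordinate vectors.

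**Contributions.**

1. **A bound for every second-order critical frame.** Theorem 3.1 allows arbitrary weights and perturbations. Its constant does not depend on the dimension, the rank or the condition number.
2. **The exact population landscape.** Corollary 3.2 lists all second-order critical frames and all local maxima, and proves convergence from almost every start.
3. **The sharp noise threshold.** Theorem 4.1 shows that the dependence on $r$ is optimal. At unit weights, a perturbation of Frobenius norm $O(r^{-1/4})$ creates a local maximum that recovers no component.
4. **The need for room.** Proposition 4.2 gives an exact odeco tensor of full rank for which the conclusion fails.

**Related work.** For square frames, the objective is the skewness contrast of Comon (1994). Li, Usevich and Comon (2018, 2019) study its optimality conditions and prove that Jacobi-type methods converge to stationary points. Ribot, Seigal and Zwiernik (2025) observe false optima of such contrasts when the tensor is sufficiently non-diagonal. For a single column, the noiseless local maxima are known to be the components. Perturbation guarantees for one-at-a-time extraction are given by Anandkumar et al. (2014) and Mu, Hsu and Goldfarb (2015). Ge et al. (2015) prove a strict-saddle property for a different, fourth-order objective with equal weights.

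The closest result is that of Jin (2026). It shows that the entrywise $\ell_4$ objective of Zhai et al. (2020) on the orthogonal group has only signed permutations as local maxima. That result concerns an even power, equal weights and no noise. Its pivot rotation at a largest entry is the antecedent of our test directions. Using an unused dimension to make a multiplier positive semidefinite comes from low-rank semidefinite programming (Journée et al., 2010; Boumal, Voroninski and Bandeira, 2016); see Criscitiello (2026) for another landscape made benign by extra dimensions. In change-point analysis, the moment-tensor scan of Luo et al. (2026) is also analyzed at a global maximizer. We know of no earlier classification for the real cubic frame objective, or sharp perturbation bound covering all its local maxima.

## 2 The frame score as an optimization problem

### 2.1 Model

Throughout, $T,D,E\in\mathrm{Sym}^3(\mathbb R^p)$ satisfy
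$$
T=D+E,\qquad D=\sum_{k=1}^m\lambda_kv_k^{\otimes3},\qquad
\|E\|_{\rm inj}:=\sup_{\|x\|=\|y\|=\|z\|=1}|E[x,y,z]|\le\varepsilon .
$$
Here $m\ge1$, the *components* $v_k$ are orthonormal, and the weights $\lambda_k$ are nonzero. For a frame $U=(u_1,\dots,u_r)$ in the Stiefel manifold $\mathrm{St}(p,r)$, put
$$
c_j=T[u_j,u_j,u_j],\qquad F_T(U)=\sum_jc_j^2,\qquad
\rho_j^2=1-\max_{k\le m}\langle u_j,v_k\rangle^2 .
$$
The *attained score* is $F_T(U)^{1/2}$. The letter $C$ denotes a universal constant that may change between occurrences.

### 2.2 Optimality conditions

**Lemma 2.1 (Gradient and Hessian).** *Let $M$ have columns $c_jT[u_j,u_j,\cdot]$. The frame $U$ is critical if and only if $M=U\Lambda$ for a symmetric matrix $\Lambda$. In that case the Hessian along a tangent vector $\Xi=(\xi_1,\dots,\xi_r)$ is $6\mathcal Q(\Xi)$, where*
$$
\mathcal Q(\Xi)=3\sum_jT[u_j,u_j,\xi_j]^2+2\sum_jc_jT[u_j,\xi_j,\xi_j]-\operatorname{tr}(\Xi\Lambda\Xi^\top).\tag{1}
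$$

A critical frame is *second-order critical* if $\mathcal Q\le0$ on the tangent space. Every local maximum has this property.

## 3 Second-order critical frames

### 3.1 The main inequality

**Theorem 3.1 (Recovery at every second-order critical frame).** *If $p>r+m$, every second-order critical frame of $F_T$ satisfies*
$$
\sum_{j=1}^rc_j^4\rho_j^2\le C\,r\,\varepsilon^2\sum_{j=1}^rc_j^2 .\tag{2}
$$
*In particular, if $F_T(U)>0$, then*
$$
\bar\rho:=\Big(\frac{\sum_jc_j^4\rho_j^2}{\sum_jc_j^4}\Big)^{1/2}\le\frac{C\,r\,\varepsilon}{F_T(U)^{1/2}} .\tag{3}
$$

The proof, in Appendix B, views the frame as the matrix $(\langle v_k,u_j\rangle)$ and has three steps.

1. **An unused direction controls the multiplier.** Rotating toward a vector orthogonal to both the frame and the components gives $\Lambda\succeq-2\varepsilon\operatorname{diag}(|c_j|)$.
2. **Each row pays for its negative entries.** We bound a row functional from below by the weighted nonpositive mass of that row, up to noise. These functionals sum to zero, again up to noise.
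3. **Near nonnegativity forces alignment.** This step costs a factor $\sqrt r$.

Only the first step uses $p>r+m$. The condition can always be met by padding $T$ with zero coordinates, which leaves $\varepsilon$ unchanged.

### 3.2 Exact jumps

**Corollary 3.2 (Population landscape).** *Let $T=D$ and $p>r+m$.*

*(a) A frame is second-order critical if and only if each column is either some $\pm v_k$ or orthogonal to all components.*

*(b) A frame is a local maximum if and only if $\min(r,m)$ of its columns are components up to sign. If $m\le r$, every local maximum has attained score $S_r(D)=\|D\|_{\rm F}$.*

*(c) From almost every initial frame, the Riemannian gradient flow $\dot U=\nabla F_D(U)$, in the Frobenius metric, converges to a local maximum.*

Part (c) does not follow from strict-saddle avoidance alone. The objective is flat to sixth order along a column orthogonal to the signal.

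### 3.3 Empirical CUSUMs

Consider the model of Zhang and Chen (2026): independent observations, densities bounded by $L$, and odeco projected jumps of rank at most $r$. Let $\mathcal G$ be a finite family of triples $(s,t,e)$ with $\min(t-s,e-t)\ge\alpha(e-s)$. Their Corollary 4.3 states that, with probability at least $1-\delta$, all the CUSUM tensors indexed by $\mathcal G$ satisfy
$$
\|\widehat C^t_{s,e}-\mathbb E\widehat C^t_{s,e}\|_{\rm inj}\le
\varepsilon_{s,e}:=C_L\Big\{\sqrt\ell+\frac{\ell^{3/2}}{\sqrt{\alpha(e-s)}}\Big\},
\qquad \ell=3p\log17+\log\frac{2|\mathcal G|}{\delta},
$$
where $C_L$ depends only on $L$. On an interval with one change, the expected CUSUM is a positive multiple of the jump. Theorem 3.1 therefore gives the following.

**Corollary 3.3 (Uniform certificate).** *Let $d\ge2r$. With probability at least $1-\delta$, (2) and (3) hold with $\varepsilon=\varepsilon_{s,e}$ for every triple in $\mathcal G$ whose interval contains exactly one change, and for every second-order critical frame of its CUSUM tensor.*

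An attained score above $\sqrt r\,\varepsilon_{s,e}$ certifies that a change occurred. A score well above $r\varepsilon_{s,e}$ also certifies the directions, in the sense of (3).

## 4 Matching constructions

### 4.1 Projective planes attain the threshold

**Theorem 4.1 (Sharpness).** *Let $q$ be prime, $r=m=q^2+q+1$ and $p\ge r$. There are an odeco tensor $D$ with unit weights and a perturbation $E$ with*
$$
\|E\|_{\rm inj}=\varepsilon=2q^{-3/2},\qquad\|E\|_{\rm F}=\sqrt r\,\varepsilon,
$$
*such that $F_{D+E}$ has a critical frame with negative definite Hessian. At this frame all contractions are equal, and*
$$
q^{-1/2}\le c_j\le2q^{-1/2},\qquad\rho_j^2\ge1-1/q\qquad(1\le j\le r).
$$

Here $\sum_jc_j^4\rho_j^2\ge\frac1{14}r\varepsilon^2\sum_jc_j^2$, so the factor $r$ in (2) is optimal. The attained score is at least $r\varepsilon/3$ while $\bar\rho\to1$, so the factor in (3) is optimal too. The frame is a shifted point–line incidence matrix. Its curvature is controlled by the fact that two points lie on exactly one line.

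### 4.2 False maxima without an unused direction

**Proposition 4.2 (Failure at full rank).** *For every sufficiently large $r$, there is an odeco tensor $D$ with $m=p=r+1$ such that $F_D$ has a critical $r$-frame with negative definite Hessian and $c_j\rho_j\ne0$ for every $j$.*

Thus (2) can fail without the dimension condition, even when $\varepsilon=0$.

## 5 Discussion and limitations

In the low-rank regime, the population frame score has no false local maxima, and under noise the attained score controls the quality of a local solution. All results are analytic, and no numerical computation is used.

The bound is an average weighted toward large contractions. It says little about a column whose contraction is much smaller than the others. It also does not promise a large attained score under noise, because ascent can stall near the orthogonal complement of the signal. Theorem 4.1 concerns worst-case perturbations; sampling noise may allow a better factor.

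We do not determine the smallest admissible dimension. In particular, Proposition 4.2 has $m>r$, and the real square case $p=r=m$ without padding is not decided here.

## Appendix A. Proof of the optimality conditions

*Proof of Lemma 2.1.* The Euclidean gradient is $6M$, and the normal space consists of the matrices $U\Lambda$ with $\Lambda$ symmetric. Every tangent vector is $\Xi=AU$ with $A$ skew-symmetric. Along $e^{tA}U$,
$$
\dot c_j=3T[u_j,u_j,\xi_j],\qquad \ddot c_j=6T[u_j,\xi_j,\xi_j]+3T[u_j,u_j,A\xi_j].
$$
Substitute into $\ddot F_T=2\sum_j(\dot c_j^2+c_j\ddot c_j)$ and use $\langle U\Lambda,A\Xi\rangle=-\operatorname{tr}(\Xi\Lambda\Xi^\top)$. ∎

## Appendix B. Proof of the main inequality

### B.1 Reductions

If $c_j=0$, row and column $j$ of $\Lambda$ vanish, and column $j$ contributes only a nonnegative term to (1). Deleting it leaves a second-order critical frame. After changing signs, we may therefore assume $c_j>0$ for all $j$.

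Replace $\lambda_k$ by $T[v_k,v_k,v_k]$ for $k\le m$, allowing the value zero. This at most doubles $\|E\|_{\rm inj}$, and we enlarge $\varepsilon$ accordingly. Now $E[v_k,v_k,v_k]=0$ for $k\le m$. Change signs so that $\lambda_k\ge0$. Complete the components to an orthonormal basis, with $\lambda_k=0$ for $k>m$.

Define the symmetric matrix $\Omega=(\omega_{jl})$ by $\Lambda_{jl}=c_jc_l\omega_{jl}$. Criticality reads
$$
T[u_j,u_j,\cdot]=\sum_l\omega_{jl}c_lu_l .\tag{4}
$$
Since $p>r+m$, some unit vector $w$ is orthogonal to the frame and to $v_1,\dots,v_m$. Taking $\xi_j=(z_j/c_j)w$ in (1) gives
$$
z^\top\Omega z\ge-2\varepsilon\sum_jz_j^2/c_j\qquad(z\in\mathbb R^r).\tag{5}
$$

For $k\le p$ and $j\le r$, put
$$
a_{kj}=\langle v_k,u_j\rangle,\quad \gamma_j=c_j^2,\quad h_{kj}=\lambda_kc_ja_{kj},\quad
\theta_{kj}=E[u_j,u_j,v_k],\quad\zeta_{kj}=E[u_j,v_k,v_k].
$$
Row $k$ defines a probability law on $\{0,1,\dots,r\}$, with mass $a_{kj}^2$ at $j\ge1$ and the remaining mass at $0$. Write $\mathbb E_k$ and $\operatorname{Var}_k$ for its mean and variance, and set $c_0=\gamma_0=h_{k0}=0$. Explicit sums always run over indices at least one. Define
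$$
V_k=\operatorname{Var}_k\gamma+\mathbb E_k\big[\gamma^2\mathbf 1\{h\le0\}\big],
$$
$$
R_k=\sum_jc_j^3\big(|a_{kj}\theta_{kj}|+a_{kj}^2|\zeta_{kj}|\big)+\sum_jc_j^2\big(\theta_{kj}^2+\varepsilon^2a_{kj}^2\big).
$$

### B.2 The row inequality

**Lemma B.1.** *For every $k\le p$, we have $\mathbb E_k[\gamma(\gamma-h)]\ge V_k/C-CR_k$.*

*Proof.* Drop the index $k$ and put $K=1.01$. If $K\,\mathbb E[\gamma h]\le\mathbb E\gamma^2$, then
$$
\mathbb E[\gamma(\gamma-h)]\ge\mathbb E\gamma^2/101\ge V/202 .
$$
Assume from now on that $\mathbb E\gamma^2<K\,\mathbb E[\gamma h]$. Then $\lambda_k>0$. The claim is homogeneous of degree four in $(T,D,E,\varepsilon)$, so we may take $\lambda_k=1$. Thus $h_j=c_ja_j$. Put
$$
\beta=\mathbb E\gamma=\sum_jh_j^2,\qquad\Delta_j=\gamma_j-\beta .
$$

**Step 1: at most one entry is large.** Relabel so that $h_1=\max_jh_j>0$. We have
$$
\beta^2\le\mathbb E\gamma^2\le K\sum_jh_j^3\le Kh_1\beta .
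$$
Hence $h_1^2\le\beta\le Kh_1\le K^2$. For $j\ne1$ this gives $h_j^2\le h_1(K-h_1)\le K^2/4$. Also $h_1^4/a_1^2=a_1^2\gamma_1^2\le\mathbb E\gamma^2\le K^2h_1^2$, so $a_1^2\ge x^2$, where $x=h_1/K\le1$.

If $\mathbb Ef=0$, Cauchy–Schwarz gives $a_1^2f_1^2\le(1-a_1^2)\mathbb Ef^2$. Since $(x-\frac12)_+(1-x^2)\le2(x-\frac12)_+(1-x)\le\frac18$, it follows that
$$
\mathbb E[h_+f^2]\le K\big\{\tfrac12+(x-\tfrac12)_+(1-x^2)\big\}\mathbb Ef^2\le\tfrac58K\,\mathbb Ef^2 .\tag{6}
$$

**Step 2: rotate each column toward $v$.** Contracting (4) with $v$ gives
$$
b_j:=(\Omega h)_j=T[u_j,u_j,v]=a_j^2+\theta_j .
$$
Define
$$
s=h^\top\Omega h=\mathbb Eh+\sum_jh_j\theta_j,\qquad g_j=\sum_l\omega_{jl}h_l^2-h_jb_j,\qquad g_0=0 .
$$
By (5), $s\ge-2\varepsilon\,\mathbb Ec\ge-2\varepsilon\sqrt\beta$.

Fix $j\ge1$ and take the tangent vector $\xi_l=\delta_{jl}v-a_lu_j$. By (4),
$$
\begin{aligned}
T[u_l,u_l,\xi_l]&=\delta_{jl}b_j-a_lc_j\omega_{jl},\\
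\sum_lc_lT[u_l,\xi_l,\xi_l]&=h_j+c_j\zeta_j-2h_jb_j+\sum_l\omega_{jl}h_l^2,\\
\operatorname{tr}(\Xi\Lambda\Xi^\top)&=\gamma_j-2h_jb_j+s .
\end{aligned}
$$
Put $n_j=c_j|\zeta_j|$ for $j\ge1$ and $n_0=\varepsilon\sqrt\beta$. For $0\le j\le r$, define
$$
y_j=\gamma_j+s-2h_j-2g_j+2n_j .\tag{7}
$$
Then $y_0\ge0$. For $j\ge1$, the condition $\mathcal Q(\Xi)\le0$ gives
$$
y_j\ge3\sum_l(a_lc_j\omega_{jl}-\delta_{jl}b_j)^2 .
$$
Let $B_{jl}=h_j(a_lc_j\omega_{jl}-\delta_{jl}b_j)$. By the symmetry of $\Omega$, we have $\sum_ja_jB_{jl}=a_lg_l$. Since $\sum_ja_j^2\le1$, Cauchy–Schwarz yields
$$
\mathbb E[\gamma y]\ge3\sum_{j,l}B_{jl}^2\ge3\,\mathbb Eg^2 .\tag{8}
$$

**Step 3: average the rotations.** Put $\mathcal A=\mathbb E[\gamma y+\Delta^2-2\Delta g]$. Note that
$$
\tfrac32(\Delta^2-2\Delta g+3g^2)=(\Delta-2g)^2+\tfrac12(\Delta+g)^2,\qquad
2\Delta g\le\tfrac23\Delta^2+\tfrac32g^2 .
$$
Together with (8), these give
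$$
\mathbb E(\Delta-2g)^2\le\tfrac32\mathcal A,\qquad \mathbb E[\gamma y]+\mathbb E\Delta^2\le3\mathcal A .\tag{9}
$$
Write $\mathcal R=R+\sqrt{R\mathcal A}$. We have $\varepsilon^2\beta\le R$, $\mathbb En^2\le2R$ and $\mathbb E[\gamma n]\le R$. Substituting $\beta=\gamma_j-\Delta_j$ also gives
$$
\beta\sum_j|h_j\theta_j|\le\sum_jc_j^3|a_j\theta_j|+(\mathbb E\Delta^2)^{1/2}\Big(\sum_jc_j^2\theta_j^2\Big)^{1/2}\le C\mathcal R .\tag{10}
$$
Multiply (7) by $\gamma_j+\beta=2\gamma_j-\Delta_j$ and average. After rearranging,
$$
2\,\mathbb E[\gamma(\gamma-h)]=\mathcal A+\beta\,\mathbb Ey+4\,\mathbb E[\gamma g]-2\beta(s-\mathbb Eh)-2\,\mathbb E[(2\gamma-\Delta)n].
$$
The last two terms are $O(\mathcal R)$. Hence
$$
2\,\mathbb E[\gamma(\gamma-h)]\ge\mathcal A+\beta\,\mathbb Ey+4\,\mathbb E[\gamma g]-C\mathcal R .\tag{11}
$$

**Step 4: bound the signed term.** Define
$$
Z=\min(h+y/2,\sqrt\beta),\qquad t=\mathbb EZ .
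$$
Because $|h|\le\sqrt\beta$ and $y\ge0$, we have $0\le Z-h\le y/2$ and $|Z|,|t|\le\sqrt\beta$. Truncation does not increase variance, so (7) and (9) give
$$
4\operatorname{Var}Z\le\mathbb E(\Delta-2g+2n)^2\le\tfrac32\mathcal A+C\mathcal R .\tag{12}
$$
Let $z_j=h_j(h_j-t)$. Expanding with $\Omega h=b$ gives the identity
$$
\mathbb E[\gamma g]=\sum_jh_j^2g_j=z^\top\Omega z-\sum_jb_jh_j(h_j-t)^2 .
$$
Apply (5), (10) and $(h-t)^2\le4\beta$ to obtain
$$
\mathbb E[\gamma g]\ge-\mathbb E[h(h-t)^2]-2\varepsilon\,\mathbb E[c(h-t)^2]-C\mathcal R .\tag{13}
$$

Both $|Z-t|$ and $Z-h$ are at most $2\sqrt\beta\le2K$, and $Z-h\le y/2$. Therefore $(h-t)^2\le C|Z-t|+C\sqrt{\beta y}$, and
$$
\varepsilon\,\mathbb E[c(h-t)^2]\le C\varepsilon\sqrt\beta\,\big\{(\operatorname{Var}Z)^{1/2}+(\mathbb E[\gamma y])^{1/2}\big\}\le C\mathcal R .
$$

For the first term in (13), use $(h-t)^2\le(Z-t)^2+2(t-h)(Z-h)$ and $4h(t-h)\le t^2\le\beta$. Where $h>0$, these give
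$$
4h(h-t)^2\le4h_+(Z-t)^2+\beta y .
$$
Where $h\le0$, the same inequality is immediate. By (6) and (12),
$$
4\,\mathbb E[h(h-t)^2]\le\tfrac{15}{16}K\mathcal A+\beta\,\mathbb Ey+C\mathcal R .
$$
Insert these bounds into (11). The terms $\beta\,\mathbb Ey$ cancel, and $\frac{15}{16}K<0.95$. Thus
$$
2\,\mathbb E[\gamma(\gamma-h)]\ge\mathcal A/20-C\mathcal R\ge\mathcal A/40-CR .\tag{14}
$$

**Step 5: compare $V$ with $\mathcal A$.** Where $h\le0$, equation (7) and the lower bound on $s$ give $\gamma\le y+2g+2\varepsilon\sqrt\beta$. Multiplying by $\gamma$ and applying Young's inequality yields
$$
\gamma^2\le2\gamma y+8g^2+8\varepsilon^2\beta .
$$
By (8) and (9), $V\le C(\mathcal A+R)$. With (14), this proves the lemma. ∎

### B.3 Nearly nonnegative frames

**Lemma B.2.** *We have $\sum_jc_j^4\rho_j^2\le24\sqrt r\sum_kV_k$.*

*Proof.* Let $G_{kj}=a_{kj}\mathbf 1\{h_{kj}>0\}$. These entries are nonnegative and vanish for $k>m$. Hence
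$$
\rho_j^2\le1-\sum_kG_{kj}^4=\sum_k(a_{kj}^2-G_{kj}^4).
$$
Fix $k$ and draw $j,l$ independently from its row law. The sum $\sum_j\gamma_j^2(a_{kj}^2-G_{kj}^4)$ is the expectation of $\gamma_j^2$ restricted to the complement of $\{j=l,\ h_{kj}>0\}$. On that complement, either one of $h_{kj},h_{kl}$ is nonpositive, or both are positive and $j\ne l$. Using $\gamma_j^2\le2\min(\gamma_j,\gamma_l)^2+2(\gamma_j-\gamma_l)^2$, we obtain
$$
\sum_jc_j^4\rho_j^2\le4\sum_kV_k+2\sum_k\sum_{j\ne l}G_{kj}^2G_{kl}^2\min(\gamma_j,\gamma_l)^2 .\tag{15}
$$

For a set $J$ of columns, put
$$
H(J)=\sum_k\sum_{\substack{j,l\in J\\ j\ne l}}G_{kj}^2G_{kl}^2,\qquad
\nu(J)=\sum_k\sum_{j\in J}a_{kj}^2\mathbf 1\{h_{kj}\le0\}.
$$
The submatrix $G_J$ is nonnegative and lies at Frobenius distance $\sqrt{\nu}$ from a matrix with orthonormal columns. Therefore
$$
H(J)\le\|G_J^\top G_J-I\|_{\rm F}^2\le(2\sqrt\nu+\nu)^2\le8\nu+2\nu^2 .
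$$
Also $H(J)\le r$. Use the first bound when $\nu\le\sqrt r$ and the second otherwise. In both cases $H(J)\le10\sqrt r\,\nu(J)$.

Take $J=\{j:\gamma_j^2>x\}$ and integrate over $x>0$. The double sum in (15) is then at most $10\sqrt r\sum_kV_k$. ∎

### B.4 Summing the rows

*Proof of Theorem 3.1.* For each $j$, choose a nearest component $v_{k(j)}$. The column $u_j$ is within $\sqrt2\rho_j$ of one of $\pm v_{k(j)}$, and $\sum_{k\ne k(j)}a_{kj}^2=\rho_j^2$. Since $E$ vanishes on $v_{k(j)}^{\otimes3}$, multilinearity gives
$$
|E[u_j,u_j,u_j]|+|\theta_{k(j)j}|+|\zeta_{k(j)j}|\le C\varepsilon\rho_j .
$$
Moreover, $\sum_k\theta_{kj}^2\le\varepsilon^2$ and $|\zeta_{kj}|\le\varepsilon$. Separate the index $k(j)$ and apply Cauchy–Schwarz to the rest. This gives
$$
\sum_kR_k\le C\varepsilon\sum_jc_j^3\rho_j+2\varepsilon^2\sum_jc_j^2 .
$$
Next, $\sum_ka_{kj}^2=1$ and $\sum_ka_{kj}^2h_{kj}=c_jD[u_j,u_j,u_j]$. Hence
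$$
\sum_k\mathbb E_k[\gamma(\gamma-h)]=\sum_jc_j^3E[u_j,u_j,u_j]\le C\varepsilon\sum_jc_j^3\rho_j .
$$
Put $X^2=\sum_jc_j^4\rho_j^2$ and $Y^2=\varepsilon^2\sum_jc_j^2$, so that $\varepsilon\sum_jc_j^3\rho_j\le XY$. Lemmas B.1 and B.2 give
$$
X^2\le C\sqrt r\,(XY+Y^2).
$$
Thus $X\le C\sqrt r\,Y$, which is (2). Inequality (3) follows from $\sum_jc_j^4\ge F_T(U)^2/r$. ∎

## Appendix C. Proof of the population landscape

*Proof of Corollary 3.2.* (a) By Theorem 3.1, each column with $c_j\ne0$ is a component up to sign. Call such columns matched.

Let $u_j$ be unmatched. The vector $\xi=D[u_j,u_j,\cdot]=\sum_k\lambda_k\langle v_k,u_j\rangle^2v_k$ is orthogonal to $u_j$ and to all matched columns. The rotation generated by $\xi u_j^\top-u_j\xi^\top$ fixes the matched columns, so (1) gives $\mathcal Q\ge3\|\xi\|^4$. Hence $\xi=0$, and $u_j$ is orthogonal to every component.

Conversely, every frame of the stated form is critical, with
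$$
\mathcal Q(\Xi)=-\sum_{j\text{ matched}}c_j^2\|\xi_j\|^2 .\tag{16}
$$

(b) Suppose a column $u_j$ and a component $v_k$ are both unmatched. Rotating $u_j$ toward $v_k$ through an angle $t$ increases $F_D$ by $\lambda_k^2\sin^6t$. A local maximum therefore has $\min(r,m)$ matched columns.

Conversely, if all columns are matched, (16) is negative definite. If all components are matched, then $F_D=\|D\|_{\rm F}^2$. This is the global maximum by Bessel's inequality for the orthonormal tensors $u_j^{\otimes3}$.

(c) We use three standard facts.

- Every trajectory of an analytic gradient flow on a compact analytic manifold converges to a critical point (Łojasiewicz, 1984).
- The initial points converging to critical points with a positive Hessian eigenvalue form a null set (Lee et al., 2019, applied to the time-one map).
- The points converging exponentially fast to a given critical point lie in an immersed submanifold whose dimension is the number of negative Hessian eigenvalues (the strong stable manifold theorem; Shub, 1987).

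It remains to exclude limits of type (a) with $i<\min(r,m)$ matched columns. There are finitely many choices for the matched columns; fix one. Let $\mathcal M\cong\mathrm{St}(p-i,r-i)$ be the manifold of frames having these columns. Let $\mathcal Z\cong\mathrm{St}(p-m,r-i)$ be the submanifold on which the other columns are orthogonal to all components. Then $\dim\mathcal Z<\dim\mathcal M$.

On $\mathcal M$, the Euclidean gradient of a matched column is parallel to that column. The Euclidean gradient of any other column is orthogonal to the matched ones. Hence $\nabla F_D$ is tangent to $\mathcal M$.

Fix $U^*\in\mathcal Z$. It minimizes $F_D$ on $\mathcal M$. By (16), its Hessian has kernel $T_{U^*}\mathcal M$ and is negative definite on the normal space. Near $U^*$, it follows that
$$
F_D(U^*)-F_D(U)\le C_1\operatorname{dist}(U,\mathcal M)^2\le C_2\|\nabla F_D(U)\|^2 ,
$$
with constants depending on $D$ and $U^*$. Along a trajectory converging to $U^*$, the left side equals $\int_t^\infty\|\dot U\|^2$ and therefore decays exponentially. Cauchy–Schwarz on unit time intervals shows that $U(t)\to U^*$ exponentially. The basin of $U^*$ thus lies in an immersed manifold of dimension $\operatorname{codim}\mathcal M$.

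The orthogonal maps fixing all components commute with the flow and act transitively on $\mathcal Z$. Using local sections of this action, the union of the basins is covered by countably many smooth images of manifolds of dimension
$$
\dim\mathcal Z+\operatorname{codim}\mathcal M<\dim\mathrm{St}(p,r).
$$
It is therefore a null set. ∎

## Appendix D. Proofs for the constructions

### D.1 The projective-plane frame

*Proof of Theorem 4.1.* Identify the span of the components with $\mathbb R^r$. Let $N$ be the point–line incidence matrix of the projective plane over $\mathbb F_q$, and let $J=\mathbf 1\mathbf 1^\top$. Then $NN^\top=qI+J$, and all row and column sums equal $q+1$. Put
$$
\tau=\frac1{q+1+\sqrt q},\qquad U=\frac{N-\tau J}{\sqrt q},\qquad E=\varepsilon\sum_ju_j^{\otimes3},\qquad\varepsilon=2q^{-3/2}.
$$
Since $\tau r=q+1-\sqrt q$, the matrix $U$ is orthogonal and $U\mathbf 1=U^\top\mathbf 1=\mathbf 1$. In particular, $E$ has the stated norms. The entries of $U$ are $a=(1-\tau)/\sqrt q$ and $-b=-\tau/\sqrt q$, so $\rho_j^2\ge1-1/q$.

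The entrywise square of $U$ is $(a-b)U+abJ$. Hence $U$ is critical, with
$$
c_j=c:=a-b+ab+\varepsilon,\qquad\Lambda=c\{(a-b+\varepsilon)I+abJ\}.
$$
From $\tau<\min(1/4,1/q)$ we get $a>b$ and $3ab\le q^{-1/2}\le c\le2q^{-1/2}$.

Write a tangent vector as $\Xi=UA+\Xi_\perp$, where $A$ is skew-symmetric and the columns of $\Xi_\perp$ are orthogonal to $\mathbb R^r$. The first term of (1) is $3a^2b^2\|A\mathbf 1\|^2$. It is at most the contribution $c\,ab\|\Xi\mathbf 1\|^2$ of $J$ to the trace term. Let $Z$ be the entrywise product of $N$ and $UA$. The remaining terms give
$$
\mathcal Q(\Xi)/c\le(a+b)\big(2\|Z\|_{\rm F}^2-\|A\|_{\rm F}^2\big)-\varepsilon\|\Xi\|_{\rm F}^2 .\tag{17}
$$

Put $x=Z\mathbf 1$ and $y=Z^\top\mathbf 1$. If points $k,k'$ both lie on lines $j,j'$, then $k=k'$ or $j=j'$. Consequently,
$$
\begin{aligned}
q\operatorname{tr}\big[(U^\top Z)^2\big]
&=\sum_{k,j,k',j'}Z_{kj}Z_{k'j'}(N_{kj'}-\tau)(N_{k'j}-\tau)\\
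&=\|x\|^2+\|y\|^2-\|Z\|_{\rm F}^2-2\tau\,x^\top Ny+\tau^2(\mathbf 1^\top Z\mathbf 1)^2\\
&\ge-\|Z\|_{\rm F}^2 ,
\end{aligned}
$$
because $\tau\|N\|_{\rm op}=\tau(q+1)<1$. The skew-symmetric part of $U^\top Z$ therefore has squared norm at most $\frac12(1+1/q)\|Z\|_{\rm F}^2$. Since $\|Z\|_{\rm F}^2=\langle U^\top Z,A\rangle$, we obtain
$$
2\|Z\|_{\rm F}^2\le(1+1/q)\|A\|_{\rm F}^2 .
$$
With $a+b=q^{-1/2}$, inequality (17) gives $\mathcal Q(\Xi)\le-c\,q^{-3/2}\|\Xi\|_{\rm F}^2$. ∎

### D.2 The full-rank example

*Proof of Proposition 4.2.* Let $v_0,v_1,\dots,v_r$ be an orthonormal basis, and identify the span of $v_1,\dots,v_r$ with $\mathbb R^r$. Put $f=\mathbf 1/\sqrt r$, $\Pi=I_r-ff^\top$, and
$$
x=\tfrac45,\qquad y=\tfrac35,\qquad t=\frac{1+x}r,\qquad z=\frac y{\sqrt r},\qquad\sigma=\frac{1-z^2}x .
$$
Define
$$
D=\sum_{k=1}^rv_k^{\otimes3}+\frac\sigma z\,v_0^{\otimes3},\qquad U=\Pi-(xf+yv_0)f^\top .
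$$
The columns $u_j=v_j-t\mathbf 1-zv_0$ are orthonormal, and none is a component up to sign. We have
$$
D[u_j,u_j,\cdot]=(1-2t)v_j+t^2\mathbf 1+\sigma zv_0,\qquad1-2t+rt^2=\sigma x .
$$
Thus $U$ is critical, all contractions equal some $c=1+O(1/r)$, and
$$
\Lambda=c\{(1-2t)\Pi-\sigma ff^\top\}.
$$

The unit normal to the frame is $w=yf-xv_0$. Every tangent vector has the form
$$
\Xi=U(A_0+\alpha f^\top-f\alpha^\top)+w(\beta+bf)^\top ,
$$
where $A_0$ is skew-symmetric, $A_0f=0$, $\alpha,\beta\perp f$ and $b\in\mathbb R$. Direct computation gives
$$
\|\Xi\Pi\|_{\rm F}^2=\|A_0\|_{\rm F}^2+\|\alpha\|^2+\|\beta\|^2,\qquad
\|\Xi f\|^2=\|\alpha\|^2+b^2,\qquad
\Xi^\top v_0=y\alpha-x\beta-xbf .
$$
Also $\langle v_j,\xi_j\rangle=\{(1+x)\alpha_j+y\beta_j\}/\sqrt r+yb/r$, so $\sum_j\langle v_j,\xi_j\rangle^2=O(1/r)\|\Xi\|_{\rm F}^2$. The first term of (1) is therefore $O(1/r)\|\Xi\|_{\rm F}^2$. Up to an error of the same order, the second term is $-(2/x)\|\Xi^\top v_0\|^2$. Collecting terms,
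$$
\mathcal Q(\Xi)=-\|A_0\|_{\rm F}^2-\tfrac7{20}b^2-\tfrac{13}{20}\|\alpha\|^2+\tfrac{12}5\langle\alpha,\beta\rangle-\tfrac{13}5\|\beta\|^2+O(1/r)\|\Xi\|_{\rm F}^2 .
$$
Since $\frac{13}{20}\cdot\frac{13}5>(\frac65)^2$, this form is negative definite for all large $r$. ∎
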